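# 2-HOMOGENEITY AT DEPTH: HOW SGD SELECTS WHOLE SUBNETWORKS IN EXPONENTIALLY WIDE NETWORKS WITH HEAVY-TAILED INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A normalization gain followed by a linear layer turns gradient descent into a multiplicative update over last-layer features. This is known to give low test error with one hidden layer. This work shows that the same mechanism can select entire deep subnetworks.

The setting is a fully connected, $\ell_1$-weight-normalized ReLU network of any depth $L$, with i.i.d. Cauchy weights, which ends in a steep tanh, a small gain, and a linear layer. Suppose inputs in $[-1,1]^d$ are labeled, with normalized margin $\mu$, by a tree-shaped ReLU network of depth $L$ with $s$ weights. At a suitable exponential width, and with high probability, constant-step SGD on all layers makes $O(s\ln(2ds/\mu)+\ln\ln 3n)$ mistakes on every such sequence of length $n$. The first term is optimal among all learning algorithms when $s\ge4L$, $d\ge s^2$, and $\mu\le s^{-2}$. In particular, SGD learns Boolean formulas of logarithmic depth under every distribution, from a number of samples nearly linear in their size.

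With a ReLU in place of the tanh, and at sufficiently large finite width, gradient flow eventually reaches a $1-\epsilon$ fraction of the globally maximal path-norm margin.

## 1 INTRODUCTION

A common explanation for the success of depth is that useful functions have short compositional descriptions. Classical learning theory says that such functions can be learned from about as many samples as their descriptions have bits (Blumer et al., 1987; Littlestone, 1988). The algorithms behind that statement enumerate hypotheses. It is much less clear whether gradient descent on a deep network can be equally economical, even if width is free.

With one hidden layer, margins give a partial answer. The relevant class is the variation-norm space $\mathcal F_1$ (Bach, 2017). Gradient methods compete with its best member given added noise (Wei et al., 2019), convergence assumptions (Chizat & Bach, 2020), or neurons which cannot rotate (Telgarsky, 2022). The starting point here is *The Ubiquity of 2-Homogeneity* (Anonymous, n.d.), cited below as U2H. It observes that a final gain and a final linear layer together induce an entropic mirror flow, and it obtains a constant fraction of the $\mathcal F_1$ margin with unmodified gradient flow. Its abstract theorem allows any inner network, subject to bounds on gradient correlations along the trajectory. Those bounds are verified only for one hidden layer, where features share no parameters.

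Results for deeper networks have a different character. Gradient flow approaches KKT points of a margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020; Kunin et al., 2023), but these need not be even locally optimal (Vardi et al., 2022). Test error bounds from random initialization cover kernel classes (Daniely, 2017), smooth three-layer targets (Allen-Zhu et al., 2019), and tree circuits under correlation assumptions (Malach & Shalev-Shwartz, 2019). General deep targets have been handled by other means:

- networks engineered to emulate a learning algorithm (Abbe & Sandon, 2020);
- random search combined with boosting (Zhang et al., 2015);
- redrawing weights until they interpolate (Buzaglo et al., 2024);
- projected gradient descent on very many parallel subnetworks (Kohler & Krzyżak, 2023).

This work treats fully connected networks with i.i.d. weights, in which all layers are trained together by plain SGD or gradient flow. The contributions are as follows.

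1. **An optimal mistake bound at every depth.** With Cauchy initialization and exponential width, SGD pays only for the description length of a tree-shaped teacher (Theorem 4.3). The margin enters through a logarithm, and there is no distributional assumption. Proposition 4.4 gives a matching lower bound in the parameter range stated in the abstract.

2. **Near-global margin maximization at every depth.** With the same initialization, gradient flow on a sufficiently wide $\ell_1$-normalized ReLU network gets arbitrarily close to the best path-norm margin of any network of that depth (Theorem 4.5).

3. **An abstract analysis without derivative conditions.** After the data is separated, the distance traveled by the inner parameters is controlled by the growth of the head (Lemma 3.2). The trajectory conditions of U2H can therefore be replaced by a property of the initialization alone (Theorem 3.3).

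### 1.1 MAIN RESULT TEASER

**Selecting subnetworks.** Call a ReLU network a *formula* if each hidden unit feeds exactly one other unit. Its *size* is its number of weights.

**Theorem 1.1** (Informal version of Theorem 4.3 and Proposition 4.4)**.** *Suppose a formula of depth $L$, size $s$, and path norm one has margin $\mu$ on all but $E$ of $n$ examples in $[-1,1]^d$. Set*

$$D_0:=s\ln(2ds/\mu)+E+\ln\ln 3n .$$

*Train the $\ell_1$-normalized, Cauchy-initialized network of Section 2, with final nonlinearity $\tanh(2z/\mu)$ and a suitable width $e^{\Theta(D_0)}$, by SGD with step size $1/20$. With high probability it makes $O(D_0)$ mistakes. If $s\ge4L$, $d\ge s^2$, and $\mu\le s^{-2}$, then no algorithm can improve the first two terms of $D_0$ by more than a constant factor.*

The proof rests on the fact that a Cauchy vector is dominated by a few coordinates with non-negligible probability. After normalization, a neuron with such a weight vector acts as a sparse gate. The dense random network therefore contains many disjoint approximate copies of the teacher. The head finds these copies as Winnow would, and it finishes before the training of the shared inner layers can damage more than a small fraction of them.

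Several of these ideas are borrowed. Neal (1996) proposed heavy-tailed weights so that individual units retain their influence at large width. Edelman et al. (2023) use sparse initialization to turn width into parallel search for parities. Malach et al. (2020) find arbitrary subnetworks in random networks by pruning, whereas no pruning is needed here. The link between squared parameters and Winnow is due to Amid & Warmuth (2020).

**Maximizing margins.** The analogue of $\mathcal F_1$ at larger depth is the space defined by the path norm (Neyshabur et al., 2015; E & Wojtowytsch, 2020).

**Theorem 1.2** (Informal version of Theorem 4.5)**.** *Replace the final tanh by a ReLU. Fix a depth, a sample with positive path-norm margin at that depth, and $\epsilon>0$. At all sufficiently large widths, with high probability, gradient flow eventually attains and keeps a $1-\epsilon$ fraction of the globally maximal path-norm margin.*

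**Scope.** These are results about samples and steps, and they do not give computational efficiency. Superpolynomial width is to be expected, because learning Boolean formulas is cryptographically hard (Kearns & Valiant, 1994). As in U2H, the mechanism is selection: the inner layers are trained, but the proofs show only that this training does no harm. The bounds involve formula size, so a teacher which reuses units must first be unrolled. Nothing is claimed for Gaussian initialization.

## 2 PRELIMINARIES

**Head.** All models have the form

$$h(x;w)=\langle a\odot b,F(x;V)\rangle,\qquad w=(a,b,V),\qquad a,b\in\mathbb R^m .$$

Initially the entries of $a$ and $b$ are independent and uniform on $\{\pm1/\sqrt m\}$. The loss is $\ell(z)=\ln(1+e^{-z})$.

**Architecture.** In Section 4, inputs lie in $[-1,1]^d$, and biases are obtained by including a constant coordinate. Let $\sigma(z)=\max\{z,0\}$, fix $p\in\{1,2\}$, and write $\bar v:=v/\|v\|_p$. There are $L$ layers of width $m$, and $V$ collects all their *rows* $v^l_j$:

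$$\phi^0=x,\qquad g^l_j=\langle\bar v^l_j,\phi^{l-1}\rangle,\qquad \phi^l=\sigma(g^l),\qquad F_j(x;V)=\nu(g^L_j).\tag{1}$$

The case $p=2$ is the weight normalization of U2H (Salimans & Kingma, 2016), and $p=1$ is a variant considered by Hoffer et al. (2018). The only gain is $b$. The final nonlinearity $\nu$ is either $\sigma$ or $z\mapsto\tanh(z/\tau)$ with $\tau$ fixed. The latter is a coordinatewise substitute for a normalization layer (cf. Zhu et al., 2025).

Let $M\in\{d,m\}$ denote the length of a row. Its initial entries are independent standard Cauchy variables, multiplied by $1/\sqrt M$ if $p=1$ and left unscaled if $p=2$. The larger scale for $p=2$ makes the inner layers move more slowly.

**SGD.** On examples $(x_t,y_t)$, $t=0,\dots,n-1$, the update is

$$w_{t+1}=w_t-\tfrac1{20}\nabla_w\ell\big(y_th(x_t;w_t)\big).$$

Gradients are computed by backpropagation, with arbitrary subgradients of $\sigma$ and $\|\cdot\|_1$ at their kinks. Round $t$ is a *mistake* if $y_th(x_t;w_t)\le0$.

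**Gradient flow.** Let $\mathcal L(w)=\frac1n\sum_i\ell(y_ih(x_i;w))$. A gradient flow is a solution on $[0,\infty)$ of the Clarke inclusion $\dot w\in-\partial\mathcal L(w)$. The maps $F(x_i;\cdot)$ are assumed locally Lipschitz and semialgebraic on an open domain. Then $\frac{d}{dt}\mathcal L=-\|\dot w\|_2^2$ almost everywhere (Davis et al., 2020, Lemma 5.2 and Theorem 5.8), and so

$$\|w(t)-w(0)\|_2\le\sqrt{t\,\mathcal L(w(0))}.\tag{2}$$

For architecture (1), the flow conserves each $\|v^l_j\|_2$ by scale invariance. Together with (2), this shows that local solutions extend to all times.

**Formulas.** A formula of depth 1 is a *gate* $f(x)=\sum_{i=1}^rc_ix_{k_i}$, with distinct indices $k_i$ and $r\ge1$. A formula of depth $l+1$ is a gate $f=\sum_{i=1}^rc_i\sigma(f_i)$ whose children $f_i$ are formulas of depth $l$. The size is the total number of weights, so it is at least the depth and at least the number of gates.

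The path norm $\|f\|_{\rm path}$ is $\|c\|_1$ at depth 1, and $\sum_i|c_i|\,\|f_i\|_{\rm path}$ at larger depths. Every layered ReLU network unrolls into a formula with the same path norm.

A formula is *normalized* if $\|c\|_p=1$ at every gate. Every formula can be written as

$$f=\chi f',\qquad f'\text{ normalized with the same tree},\qquad 0\le\chi\le\|f\|_{\rm path}.\tag{3}$$

Indeed, if $f_i=\chi_if_i'$, take $\chi=\|(c_i\chi_i)_i\|_p$ and use the homogeneity of $\sigma$. When $\chi=0$, any unit weight vector will do.

Throughout, $C$ and $C'$ denote sufficiently large universal constants.

## 3 ABSTRACT, ARCHITECTURE-INDEPENDENT ANALYSIS

Following U2H, define

$$\beta_j:=\operatorname{sgn}(a_j(0)b_j(0)),\qquad u_j:=a_j^2,\qquad N:=\|u\|_1 .$$

Both algorithms preserve $b_j=\beta_ja_j$, since $a_j$ and $\beta_jb_j$ start equal and follow symmetric updates. Hence $N=(\|a\|_2^2+\|b\|_2^2)/2$, and $N=1$ initially. For an example $(x,y)$, put $z:=y\,\beta\odot F(x;V)$, so that $yh(x;w)=\langle u,z\rangle$.

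### 3.1 A MISTAKE BOUND FOR SGD

Let $z_t$ correspond to $(x_t,y_t,V_t)$, and let $\alpha_t:=|\ell'(\langle u_t,z_t\rangle)|$. The update of the head is exactly

$$u_{t+1,j}=u_{t,j}\,(1+\alpha_tz_{t,j}/20)^2 .\tag{4}$$

**Lemma 3.1.** *Suppose $\|F\|_\infty\le1$. Let $J\subseteq[m]$ satisfy $|J|\ge me^{-\kappa}$, and let $T\le n$. Suppose $|J|^{-1}\sum_{j\in J}z_{t,j}\ge1/4$ for all but at most $E$ of the rounds $t<T$. With $K:=\kappa+E+\ln(22\ln3n)$,*

$$\sum_{t<T}\alpha_t\le100K,\qquad \max_{t\le T}N_t\le e^{2K}.$$

*In particular, at most $200K$ of these rounds are mistakes.*

The proof is a Winnow argument with the potential $\ln(N+20\ln3n)$. The shift absorbs the updates which the logistic loss makes on correctly classified examples. The two conclusions together will also bound the motion of the inner layers.

### 3.2 MARGINS UNDER GRADIENT FLOW

Define the smoothed margin $\psi:=\ell^{-1}(n\mathcal L)$ and its normalization $\tilde\gamma:=\psi/N$. Note that $\min_iy_ih(x_i;w)\ge\psi$.

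**Lemma 3.2.** *If $\psi(t_0)>0$, then on $[t_0,\infty)$ the quantity $N$ is increasing, $\tilde\gamma$ is nondecreasing, and*

$$\|V(t)-V(t_0)\|_2^2\le\frac{N(t)}2\,\ln\frac{\tilde\gamma(t)}{\tilde\gamma(t_0)} .$$

The monotonicity is Theorem 3.6 of U2H, which extends a result of Lyu & Li (2020). Its proof discards the contribution of $\dot V$. Keeping that contribution gives the distance bound.

**Theorem 3.3.** *Let $\gamma,\epsilon\in(0,1]$ and $\kappa\ge1$, and set*

$$Z:=\frac{7n\kappa}{\epsilon\gamma},\qquad R:=(2e^\kappa Z^4)^{2/\epsilon}.$$

*Suppose $\mathcal L(w(0))\le2$. Suppose a probability vector $\bar p$ satisfies $\|\bar p\|_\infty\le e^\kappa/m$ and*

$$\min_i\,y_i\langle\bar p,\beta\odot F(x_i;V)\rangle\ge\gamma$$

*for every $V$ in the domain with $\|V-V(0)\|_2\le R$. Then every gradient flow has $\tilde\gamma(t)\ge(1-\epsilon)\gamma$ for all $t\ge Z^8+nRe^R$.*

The proof has two phases. Until the data is separated, (2) keeps $V$ inside the ball. Afterwards Lemma 3.2 does so, as long as $N\le R$ and the margin is below its target. During this period the coordinates favored by $\bar p$ grow faster than $N$ itself, which becomes impossible before $N$ reaches $R$.

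## 4 DEEP ReLU NETWORKS

### 4.1 FORMULAS INSIDE THE INITIALIZATION

Let $f$ be a normalized formula of depth $L$. An *$\eta$-copy* of $f$ assigns to each gate of depth $l$ its own neuron in layer $l$, subject to the following condition. Regard the weights $c$ of a gate as a vector in $\mathbb R^M$, supported on the neurons assigned to its children, or on its input coordinates if $l=1$. The initial row $v$ of the gate's neuron must satisfy

$$\|v\|_2\ge\sqrt M\qquad\text{and}\qquad\|v/\rho-c\|_1\le\eta\ \text{ for some }\rho\ge\sqrt M .$$

The *root* of the copy is its neuron $j$ in layer $L$, and its *sign* is $\beta_j$. A copy is *intact* at $V$ if each of its rows is within Euclidean distance $\eta$ of its initial value.

**Lemma 4.1.** *Let $f$ be a normalized formula of depth $L$ and size at most $s$. Fix a sign and $\eta\in(0,1]$, and put*

$$\kappa:=s\ln\frac{2^{17}ds^3\ln(em)}{\eta^2}.\tag{5}$$

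*If $m\ge e^\kappa$, then with probability at least $1-s\exp(-me^{-\kappa}/2)$ there are at least $me^{-\kappa}$ neuron-disjoint $\eta$-copies of $f$ with that sign.*

**Lemma 4.2.** *Suppose every row in layer $l$ of $V$ satisfies $\|\bar v\|_1\le P_l$. Let $P:=\prod_lP_l$ and $\eta\le1/(4L)$. If an $\eta$-copy of $f$ with root $j$ is intact at $V$, then*

$$|g^L_j(x;V)-f(x)|\le8L\eta P\qquad\text{for all }x\in[-1,1]^d .$$

For $p=1$ the hypothesis always holds with $P=1$. An intact copy then stays accurate no matter how far the rest of the network has moved.

### 4.2 RESTATEMENT OF THEOREM 1.1

**Theorem 4.3.** *Let $f$ be a formula of depth $L$ and size at most $s$, with $\|f\|_{\rm path}\le1$. Let $\mu\in(0,1]$, $E\ge0$, and $n\ge1$. Use architecture (1) with $p\in\{1,2\}$ and $\nu(z)=\tanh(z/\tau)$, where $0<\tau\le\mu/2$. Define*

$$D:=s\ln(2ds/\mu)+E+\ln\ln3n+sL^{p-1}\ln\ln m,$$

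*and suppose $m\ge\max\{16,\ \tau^{-2}e^{CD}\}$.*

*With probability at least $1-1/m$ over the initialization, the following holds for every sequence of $n$ examples on which $y_tf(x_t)\ge\mu$ fails at most $E$ times: SGD makes at most $CD$ mistakes.*

*In particular, take $E=0$, and suppose the examples are i.i.d. with $yf(x)\ge\mu$ almost surely. Then a uniformly random iterate has expected test error at most $CD/n+1/m$.*

The width condition holds for all large $m$, and surplus width costs only through $\ln\ln m$. For $p=1$ and $\tau=\mu/2$, take $m=\lceil e^{C'D_0}\rceil$. Then

$$s\ln\ln m\le s\ln(2C's)+D_0=O(\ln C')\,D_0 .$$

So the width condition holds for a large enough $C'$, and $D=O(D_0)$. This is the upper bound in Theorem 1.1.

The lower bound uses the classical binary search argument for halfspaces (cf. Littlestone, 1988).

**Proposition 4.4.** *Let $s\ge4L$, $d\ge s^2$, $\mu\le s^{-2}$, and $E\in\{0,1,2,\dots\}$. For every online algorithm, possibly randomized, there are a formula $f$ and a sequence satisfying the conditions of Theorem 4.3 on which the expected number of mistakes is $\Omega(s\ln(2ds/\mu)+E)$. The length of this sequence is of the same order.*

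**Example 4.1** (Dense teachers). A teacher with one hidden layer of $W$ units is a formula with $L=2$ and $s=W(d+1)$. With the choices above, SGD makes $O(Wd\ln(2Wd/\mu)+\ln\ln3n)$ mistakes on noiseless data. This is the parameter count up to a logarithm, whereas margin bounds scale as $1/\mu^2$. A teacher of width $W\ge2$ and depth $L$ has $s=O(dW^{L-1})$. At constant depth the bound is therefore polynomial even when $\mu$ is exponentially small.

**Example 4.2** (Boolean formulas). Consider an AND/OR/NOT formula with $S$ wires, depth $\Delta$, and unbounded fan-in, on inputs in $\{0,1\}^{d-1}\times\{1\}$. For bits $A_i$,

$$\mathrm{AND}=\sigma\Big(\sum_{i\le r}A_i-(r-1)\Big),\qquad\mathrm{NOT}=\sigma(1-A_1),\qquad\mathrm{OR}=\sigma\Big(1-\sigma\big(1-\textstyle\sum_iA_i\big)\Big).$$

Carry inputs and constants upward along chains of one-weight gates, and subtract $1/2$ at the output. For any $L\ge2\Delta+1$, this gives a ReLU formula of depth $L$, size $O(SL)$, and path norm at most $4S$. Hence one may take $\mu=1/(8S)$, and SGD makes

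$$O\big(SL\ln(dSL)+\ln\ln3n\big)$$

mistakes. For DNFs, $L=5$ suffices.

The shallow margin theory cannot give such a bound. Inner product modulo 2 on $2q$ bits has a formula with $S=O(q^2)$ and $\Delta=O(\log q)$. On the other hand, split the bits as $(x',x'')$. A ReLU with unit $\ell_1$ weights has the form

$$\sigma\big(A(x')+B(x'')\big)=\int_{-1}^1\mathbf 1[A(x')>\xi]\,\mathbf 1[B(x'')>-\xi]\,d\xi,\qquad |A|,|B|\le1 .$$

By Lindsey's lemma, each rectangle in the integrand has correlation at most $2^{-q/2}$ with the label under the uniform distribution. The $\mathcal F_1$ margin, which uses Euclidean unit weights, is thus at most $\sqrt d\,2^{1-q/2}$.

### 4.3 RESTATEMENT OF THEOREM 1.2

Take $p=1$ and $\nu=\sigma$. Then $h/N$ is a network of depth $L+1$ with path norm at most one. Its margin is therefore at most

$$\gamma^*:=\sup\Big\{\min_iy_if(x_i)\ :\ f\text{ has depth }L+1\text{ and }\|f\|_{\rm path}\le1\Big\},$$

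where the supremum is over formulas of every size.

**Theorem 4.5.** *Let $p=1$, $\nu=\sigma$, $0<\gamma\le\gamma^*$, and $\epsilon\in(0,1)$. Suppose*

$$m\ge(2nds)^{Cs/\epsilon},\qquad\text{where}\qquad s:=2\big\lceil(4L/(\epsilon\gamma))^2\big\rceil^L .$$

*There is a finite time $t_1$ such that, with probability at least $1-1/m$, every gradient flow satisfies*

$$\min_i\frac{y_ih(x_i;w(t))}{N(t)}\ge(1-\epsilon)\gamma\qquad\text{for all }t\ge t_1 .$$

*Now take $\epsilon=1/2$. Suppose the data is i.i.d., and some $f$ of depth $L+1$ and path norm at most one has $yf(x)\ge\gamma$ almost surely. Then with probability at least $1-1/m-\delta$, for all $t\ge t_1$,*

$$\Pr[yh(x;w(t))\le0]=\widetilde O\Big(\frac{L+\ln d}{n\gamma^2}+\frac{\ln(1/\delta)}n\Big).$$

For fixed $L$, $\gamma$, and $\epsilon$, the width is polynomial in $n$ and $d$. The time $t_1$ comes from Theorem 3.3, and is doubly exponential in $s/\epsilon$ up to logarithmic factors.

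## A DEFERRED PROOFS FROM SECTION 3

By convexity of $\ell$, for all real $z$ and $\xi$,

$$|\ell'(z)|\,z\le\xi\,|\ell'(z)|+\ell(\xi)-\ell(z).\tag{6}$$

Also $\ell(z)\le e^{-z}$, and for $z\ge0$ both $\ell(z)$ and $|\ell'(z)|$ are at least $e^{-z}/2$.

*Proof of Lemma 3.1.* Let $G:=\sum_{t<T}\alpha_t$, and let $\bar z_t$ be the average of $z_{t,j}$ over $J$. Since $\alpha_t\le1$ and $\bar z_t\ge-1$, the hypothesis gives $\sum_{t<T}\alpha_t\bar z_t\ge G/4-5E/4$. Use Jensen's inequality, then (4), and then $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$:

$$\ln\frac{N_T}{|J|}\ge\frac1{|J|}\sum_{j\in J}\ln u_{T,j}\ge-\ln m+\sum_{t<T}\Big(\frac{\alpha_t\bar z_t}{10}-\frac{\alpha_t}{200}\Big).$$

Hence

$$\ln N_T\ge G/50-\kappa-E/8.\tag{7}$$

For an upper bound, let $\xi:=\ln3n$. By (4) and (6),

$$N_{t+1}-N_t\le\frac{\alpha_t\langle u_t,z_t\rangle}{10}+\frac{\alpha_tN_t}{400}\le\frac{\xi\alpha_t+1/n}{10}+\frac{\alpha_tN_t}{400}.$$

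Therefore $\ln(N_t+20\xi)$ increases by at most $\alpha_t/100+1/(200n)$ in round $t$. Summing over rounds,

$$\ln N_T\le\ln(21\xi)+\frac G{100}+\frac1{200}\le\ln(22\xi)+\frac G{100}.\tag{8}$$

Together, (7) and (8) give $G\le100K$, and then (8) gives $N_T\le e^{2K}$. The same argument applies to every smaller $T$. Finally, every mistake has $\alpha_t\ge1/2$. ∎

For gradient flow, write $h_i:=y_ih(x_i;w)=\langle u,z_i\rangle$ and $G:=\frac1n\sum_i|\ell'(h_i)|$. The partial gradient of $\mathcal L$ in $(a,b)$ is continuous in $w$, so all Clarke subgradients agree with it on those coordinates. Thus

$$\frac d{dt}\ln u_j=\frac2n\sum_i|\ell'(h_i)|\,z_{i,j},\qquad\dot N=\frac2n\sum_i|\ell'(h_i)|\,h_i\le2\xi G+2\ell(\xi)-2\mathcal L,\tag{9}$$

where the inequality holds for every $\xi$ by (6).

*Proof of Lemma 3.2.* The loss is nonincreasing, so $\psi$ is nondecreasing and stays positive. Let $Q:=|\ell'(\psi)|/n$. Since $|\ell'|=1-e^{-\ell}$, and $y\mapsto1-e^{-y}$ is subadditive on $[0,\infty)$, we have $G\ge Q$. Since also $h_i\ge\psi$,

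$$\dot N\ge2Q\psi>0.\tag{10}$$

Differentiating $\ell(\psi)=n\mathcal L$ gives $\dot\psi=\|\dot w\|_2^2/Q$. From $N=\|(a,b)\|_2^2/2$ and Cauchy–Schwarz, $\|(\dot a,\dot b)\|_2^2\ge\dot N^2/(2N)$. Hence, almost everywhere,

$$\frac{\dot\psi}\psi\ge\frac{2\|\dot w\|_2^2}{\dot N}\ge\frac{\dot N}N+\frac{2\|\dot V\|_2^2}{\dot N},\qquad\text{that is,}\qquad\frac d{dt}\ln\tilde\gamma\ge\frac{2\|\dot V\|_2^2}{\dot N}\ge0 .$$

A second application of Cauchy–Schwarz gives

$$\Big(\int_{t_0}^t\|\dot V\|_2\Big)^2\le\int_{t_0}^t\dot N\cdot\int_{t_0}^t\frac{\|\dot V\|_2^2}{\dot N}\le\frac{N(t)}2\ln\frac{\tilde\gamma(t)}{\tilde\gamma(t_0)}.\qquad∎$$

*Proof of Theorem 3.3.* Suppose $V$ remains in the ball of radius $R$ during $[0,t]$. By (9),

$$\sum_j\bar p_j\ln u_j(t)\ge-\ln m+2\gamma\int_0^tG .$$

By Jensen's inequality, the left side is at most $\ln N(t)+\sum_j\bar p_j\ln\bar p_j\le\ln N(t)+\kappa-\ln m$. Therefore

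$$2\gamma\int_0^tG\le\kappa+\ln N(t).\tag{11}$$

*Early phase.* Put $t_0:=Z^8$, $N_*:=2Z^4$, and $B:=\ln(t_0)/\gamma$. Then $1\le B\le3Z/\gamma$ and $R=(e^\kappa N_*)^{2/\epsilon}\ge N_*^2$. By (2), $V$ moves at most $\sqrt{2t_0}\le N_*$ up to time $t_0$, so (11) applies at $t_0$.

Integrate (9) with $\xi=\ln t_0$, and use the monotonicity of $\mathcal L$. At time $t_0$,

$$N+2t_0\mathcal L\le3+B(\kappa+\ln N).$$

Since $B\ln N\le N/2+B\ln(2B)$ and $\ln(2B)\le B$,

$$N+4t_0\mathcal L\le10\kappa B^2\le\frac{90\kappa Z^2}{\gamma^2}\le\frac{N_*}n .$$

Thus $N(t_0)\le N_*$ and $n\mathcal L(w(t_0))\le1/(2Z^4)\le\ell(1)$. It follows that $\psi(t_0)\ge1$ and $\tilde\gamma(t_0)\ge1/N_*$.

*Late phase.* Let $t_1:=t_0+nRe^R$. By Lemma 3.2, it suffices to rule out that $\tilde\gamma<(1-\epsilon)\gamma$ throughout $[t_0,t_1]$. Suppose that this happens.

While $N\le R$, we have $1\le\psi\le R$, so (10) gives $\dot N\ge e^{-R}/n$. Hence there are times $t_0\le t'<t''\le t_1$ with $N(t')=N_*$ and $N(t'')=R$. By Lemma 3.2, up to time $t''$ the distance from $V$ to $V(0)$ is at most

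$$N_*+\sqrt{R\ln(N_*)/2}\le R .$$

So (11) applies at $t''$.

Now take $\xi=\ell^{-1}(\mathcal L)$ in (9), which gives $\dot N\le2\xi G$. From $e^{-\xi}\ge\ell(\psi)/n\ge e^{-\psi}/(2n)$ we get $\xi\le\psi+\ln2n$. Since $N_*\ge2\ln(2n)/(\epsilon\gamma)$, on $[t',t'']$ we have

$$\frac d{dt}\ln N\le2G\Big(\tilde\gamma+\frac{\ln2n}{N_*}\Big)\le(1-\epsilon/2)\,2\gamma G .$$

Integrating and applying (11) yields $\ln(R/N_*)\le(1-\epsilon/2)(\kappa+\ln R)$. Thus $\frac\epsilon2\ln R<\kappa+\ln N_*$, which contradicts the definition of $R$. ∎

## B DEFERRED PROOFS FROM SECTION 4

A standard Cauchy variable $X$ satisfies $\frac1{2y}\le\Pr[|X|>y]\le\frac1y$ for $y\ge1$. Consequently,

$$\mathbb E\min\{|X|,y\}\le1+\ln y\qquad(y\ge1).\tag{12}$$

*Proof of Lemma 4.1.* Set

$$\theta:=\frac\eta{3s},\qquad\omega:=\frac{\theta^2}{128\ln(em)},\qquad\lambda:=e^{-\kappa/s}.$$

By (5), $\omega\ge64ds\lambda$. The assumption $m\ge e^\kappa$ gives $m\ge\max\{d,s\}$ and $m\lambda^s\ge1$.

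*One row.* An initial row is $v=\varsigma X$, where $X\in\mathbb R^M$ has standard Cauchy entries and $\varsigma\ge1/\sqrt M$. Let $H:=8M\ln(eM)/\theta$.

Fix gate weights $c_1,\dots,c_r\in[-1,1]$ and disjoint sets $S_1,\dots,S_r\subseteq[M]$. For a tuple $(k_1,\dots,k_r)\in\prod_iS_i$, consider the event that both of the following hold:

- For each $i$, the entry $X_{k_i}$ has the sign of $c_i$ (positive if $c_i=0$), and $|X_{k_i}|/H\in[\,|c_i|+\theta,\ |c_i|+2\theta\,]$.
- The remaining entries have $\ell_1$ norm less than $\theta H$.

On this event, $\|X/H-c\|_1\le(2r+1)\theta\le\eta$ and $\|v\|_2\ge\varsigma\theta H\ge\sqrt M$. So $v$ satisfies the condition for a copy, with $\rho=\varsigma H$.

The Cauchy density is at least $1/(16H^2)$ on $[-2H,2H]$. Each designated entry therefore meets its requirement with probability at least $\theta/(16H)\ge\omega/M$. Truncating the remaining entries at $\theta H$, and using (12) with Markov's inequality, the second condition fails with probability at most

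$$\frac{M\,(1+\ln(\theta H))}{\theta H}\le\frac12 .$$

The events for different tuples are disjoint, because the designated entries are exactly those with $|X_k|\ge\theta H$. Hence some tuple succeeds with probability at least

$$\frac12\prod_{i=1}^r\frac{\omega|S_i|}M.\tag{13}$$

*Assembling copies.* Reserve for each gate its own block of $\lfloor m/s\rfloor\ge m/(2s)$ neurons in the appropriate layer. Let $e(g)\le s$ be the size of the subformula rooted at gate $g$. Working upward, we construct $\lceil m\lambda^{e(g)}\rceil$ disjoint copies of that subformula.

Reveal the neurons in the block of $g$ one at a time, until this target is met. If $g$ has depth 1, let $S_i$ be the singleton containing its $i$th input coordinate, so that $|S_i|/M=1/d$. Otherwise, let $S_i$ consist of the roots of the unused copies of its $i$th child $g_i$. Fewer than $m\lambda^{e(g)}\le m\lambda^{e(g_i)}/2$ of these have been used, so $|S_i|/M\ge\lambda^{e(g_i)}/2$.

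A success creates one new copy and uses one copy of each child. At the top gate, also require the prescribed sign, which costs an independent factor $1/2$. By (13), each trial succeeds, conditionally on the past, with probability at least

$$\frac14\lambda^{e(g)-r}\Big(\frac\omega{2d}\Big)^r\ge\frac14\lambda^{e(g)}(32s)^r\ge8s\lambda^{e(g)}.$$

Compare with a binomial variable having this success probability and $\lfloor m/s\rfloor$ trials. Its mean is at least $4m\lambda^{e(g)}$, which is at least twice the target. By Chernoff's bound, the target is missed with probability at most $\exp(-m\lambda^s/2)$. A union bound over the at most $s$ gates completes the proof. ∎

*Proof of Lemma 4.2.* Let $v$ be the current row of a depth-$l$ gate of the copy. Since the copy is intact and $\rho\ge\sqrt M$, we have $\|v/\rho-c\|_1\le2\eta$. In particular $\big|\|v/\rho\|_p-1\big|\le2\eta$. Therefore

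$$\|\bar v-c\|_1\le\|\bar v\|_1\,\big|1-\|v/\rho\|_p\big|+2\eta\le4\eta P_l,\qquad\|c\|_1\le(1+4\eta)P_l .$$

All activations obey $\|\phi^{l-1}\|_\infty\le P_1\cdots P_{l-1}$. Let $\Delta_l$ be the largest difference between the value of a depth-$l$ gate and the preactivation of its neuron, divided by $P_1\cdots P_l$. Since $\sigma$ is 1-Lipschitz,

$$\Delta_l\le4\eta+(1+4\eta)\Delta_{l-1},\qquad\Delta_0=0 .$$

Thus $\Delta_L\le(1+4\eta)^L-1\le8L\eta$. ∎

The next lemma is needed only for $p=2$.

**Lemma B.1.** *Let $p=2$ and $\Lambda:=3\ln m$, and suppose $m\ge\max\{4L,4\Lambda^2\}$. With probability at least $1-1/(2m)$, every initial row $v$ in layers $2,\dots,L$ has the following two properties. First, $\|v\|_2\ge\sqrt m$. Second, every $v'$ with $\|v'-v\|_2\le\sqrt m$ and $\|v'\|_2\ge\|v\|_2$ satisfies $\|v'\|_1\le8\Lambda^2\|v'\|_2$.*

*Proof.* The lower bound on the Cauchy tail gives $\Pr[\|v\|_\infty<m/(2\Lambda)]\le e^{-\Lambda}$.

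Let $Y:=\sum_k\min\{|v_k|/m,1\}$. This is a sum of independent variables in $[0,1]$, and its mean is at most $\Lambda$ by (12). Hence $\mathbb Ee^Y\le e^{(e-1)\Lambda}$, and $\Pr[Y>3\Lambda]\le e^{-\Lambda}$.

Outside these two events, $\|v\|_2\ge m/(2\Lambda)\ge\sqrt m$, and

$$\|v\|_1\le Y\max\{m,\|v\|_\infty\}\le6\Lambda^2\|v\|_2 .$$

It follows that $\|v'\|_1\le\|v\|_1+m\le8\Lambda^2\|v\|_2\le8\Lambda^2\|v'\|_2$. A union bound over the rows gives failure probability at most $2mLe^{-\Lambda}\le1/(2m)$. ∎

*Proof of Theorem 4.3.* By (3), we may assume that $f$ is normalized, since this preserves every inequality $yf(x)\ge\mu$.

*Parameters.* If $p=1$, let every $P_l=1$. If $p=2$, let $P_1=\sqrt d$ and $P_l=8\Lambda^2$ for $l\ge2$. Let $P:=\prod_lP_l$ and $\eta:=\mu/(16LP)$. Take $\kappa$ from (5) and $K$ from Lemma 3.1, and put

$$R:=10LPKe^{2K}/\tau .$$

Since $L\le s$, each of $\kappa$, $K$, $\ln(1/\eta)$, and $\ln(\tau R)$ is $O(D)$. Also $\ln m\le e^D$. For large $C$, the width assumption therefore gives

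$$me^{-\kappa}\ge\max\{6R/\eta,\ 2\ln(2sm)\},\qquad m\ge\max\{R^2,\ 4L,\ 4\Lambda^2\}.$$

With probability at least $1-1/m$, Lemma 4.1 supplies at least $me^{-\kappa}$ disjoint $\eta$-copies of $f$ with sign $+1$, and, if $p=2$, the conclusion of Lemma B.1 holds. This event does not depend on the examples. Assume that it occurs, and let $J$ be the set of roots of these copies.

Call a row *long* if its initial Euclidean norm is at least $\sqrt M$. All rows of the copies are long. If $p=2$, so are all rows in layers $2,\dots,L$.

*Gradients.* Let $\delta^l_j$ be the backpropagated derivative of $h$ with respect to $g^l_j$. For $v=v^l_j$,

$$\nabla_vh=\delta^l_j\,\frac{\phi^{l-1}-g^l_j\,v^\circ}{\|v\|_p},$$

where $v^\circ$ is a subgradient of $\|\cdot\|_p$ at $v$. It satisfies $\|v^\circ\|_\infty\le1$ and $\langle v^\circ,v\rangle=\|v\|_p$. Hence $\langle v,\nabla_vh\rangle=0$, and $\|v\|_2$ never decreases under SGD. In particular, a long row always has $\|v\|_p\ge\sqrt M$.

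Suppose the current rows satisfy $\|\bar v^l_j\|_1\le P_l$. Backpropagation gives $\|\delta^l\|_1\le(N/\tau)P_{l+1}\cdots P_L$. The entries of $\phi^{l-1}$ and $g^l$ are at most $P_1\cdots P_l$ in absolute value. Therefore

$$\sum_{v\text{ long}}\|\nabla_vh\|_2\le2LPN/\tau.\tag{14}$$

*Induction.* We claim that for every $T\le n$,

$$\sum_{v\text{ long}}\|v_T-v_0\|_2\le R,\tag{15}$$

where the subscripts denote time. This is trivial for $T=0$. Suppose it holds at all times $t<T$.

At each such time the bounds $\|\bar v^l_j\|_1\le P_l$ hold. For $p=1$ this is automatic. For $p=2$ it follows from Cauchy–Schwarz in the first layer, and from Lemma B.1 and $R\le\sqrt m$ in the others.

The copies are disjoint, so at most $R/\eta\le|J|/6$ of them fail to be intact at time $t$. If $y_tf(x_t)\ge\mu$, Lemma 4.2 shows that the root $j$ of each intact copy has $y_tg^L_j\ge\mu/2\ge\tau$. Then $z_{t,j}\ge\tanh1\ge1/2$, and so

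$$\frac1{|J|}\sum_{j\in J}z_{t,j}\ge\frac56\cdot\frac12-\frac16=\frac14 .$$

Lemma 3.1 now applies up to time $T$. Together with (14), it gives

$$\sum_{v\text{ long}}\|v_T-v_0\|_2\le\sum_{t<T}\frac{\alpha_t}{20}\cdot\frac{2LPN_t}\tau\le\frac{100K}{20}\cdot\frac{2LPe^{2K}}\tau=R .$$

This proves (15). Taking $T=n$, Lemma 3.1 bounds the number of mistakes by $200K=O(D)$.

For i.i.d. data, $w_t$ is independent of $(x_t,y_t)$. The expected test error of a uniformly random iterate thus equals the expected fraction of mistakes, which is at most $CD/n+1/m$. ∎

*Proof of Proposition 4.4.* Let

$$r:=\lfloor s/4\rfloor,\qquad q_1:=\lfloor\log_2(d/s)\rfloor,\qquad q_2:=\lfloor\log_2(1/(4s\mu))\rfloor\ge0 .$$

Take $r$ disjoint blocks of $2^{q_1}$ coordinates, none of which contains coordinate $d$. Independently for each $j\le r$, draw $k_j$ uniformly from block $j$. Also draw $\theta_j$ uniformly from the midpoints of the $2^{q_2}$ equal subintervals of $[1/2,1]$. Let

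$$f_0(x):=x_d+\sum_j\theta_jx_{k_j}.$$

If $L\ge2$, write $f_0=\sigma(f_0)-\sigma(-f_0)$ and pad with one-weight gates. In every case, $f_0$ is a formula of depth $L$, size at most $2r+2L\le s$, and path norm at most $2(r+1)\le s$. The teacher is $f:=f_0/s$.

For each $j$, first present $q_1$ inputs which vanish outside block $j$. In the $i$th of these, each coordinate of the block is $\pm1$ according to the $i$th bit of its index. The labels reveal $k_j$. Next present $q_2$ inputs $e_{k_j}-\vartheta e_d$, where $\vartheta$ runs through a binary search for $\theta_j$. Label all these inputs by the sign of $f$. Each of them has $|f(x)|\ge2^{-q_2-2}/s\ge\mu$. Finally, append $E$ examples with uniformly random labels.

Every label is a fair coin given the past and the current input. So every algorithm makes at least $(r(q_1+q_2)+E)/2$ mistakes in expectation, and some outcome of the construction attains this bound. Under the hypotheses, $r(q_1+q_2)=\Theta(s\ln(2ds/\mu))$. ∎

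The last ingredient is Maurey's sampling argument, applied at every layer as in E & Wojtowytsch (2020).

**Lemma B.2.** *Let $f$ have depth $l$ and $\|f\|_{\rm path}\le1$, and let $r\ge2$ be an integer. There is a finitely supported random formula $\tilde f$, of depth $l$, size at most $2r^l$, and path norm at most one, such that $\mathbb E|\tilde f(x)-f(x)|\le l/\sqrt r$ for every $x\in[-1,1]^d$.*

*Proof.* By (3) with $p=1$, write $f=\sum_kc_k\sigma(f_k)$ with $\|c\|_1\le1$ and $\|f_k\|_{\rm path}\le1$. The case $c=0$ is trivial. Otherwise, draw $k$ with probability $|c_k|/\|c\|_1$, draw $\tilde f_k$ recursively, and put

$$Y:=\|c\|_1\operatorname{sgn}(c_k)\,\sigma(\tilde f_k).$$

Then $|Y(x)|\le1$ and $|\mathbb EY(x)-f(x)|\le(l-1)/\sqrt r$. Let $\tilde f$ be the average of $r$ independent copies of $Y$. Its standard deviation at each $x$ is at most $1/\sqrt r$, which gives the error bound.

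At depth 1, use input coordinates in place of $\sigma(\tilde f_k)$, and merge repeated coordinates. Every gate has at most $r$ weights, so the size is at most $r+\dots+r^l\le2r^l$. ∎

*Proof of Theorem 4.5.* Choose $f=\sum_kc_k\sigma(f_k)$ with $\|c\|_1\le1$, $\|f_k\|_{\rm path}\le1$, and margin at least $(1-\epsilon/4)\gamma$. Replace each $\sigma(f_k)$ by $\mathbb E\,\sigma(\tilde f_k)$, using Lemma B.2 with $r=\lceil(4L/(\epsilon\gamma))^2\rceil$. The margin remains at least $(1-\epsilon/2)\gamma$.

Normalize the resulting formulas by (3), and rescale their coefficients to have $\ell_1$ norm one. This does not decrease the margin. By Carathéodory's theorem in $\mathbb R^n$, at most $n+1$ of the formulas are needed. We obtain normalized formulas $f'_k$ of depth $L$ and size at most $s$, signs $\beta'_k$, and a probability vector $q$, such that

$$\min_i\,y_i\sum_kq_k\beta'_k\,\sigma(f'_k(x_i))\ge(1-\epsilon/2)\gamma .$$

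Let $\eta:=\epsilon\gamma/(64L)$, and take $\kappa$ from (5). Let $R$ be the radius in Theorem 3.3 for this $\kappa$, margin $(1-3\epsilon/4)\gamma$, and accuracy $\epsilon/4$. We claim that

$$me^{-\kappa}\ge\max\Big\{\frac{8R^2}{\epsilon\gamma\eta^2},\ 2\ln\big((n+1)sm\big)\Big\}.\tag{16}$$

Since $s\ge\max\{L,1/(\epsilon\gamma)\}$, it suffices that $m\ge(2nds\ln m)^A$ with $A=C's/\epsilon$. Since $\ln m\le2Am^{1/(2A)}$, this holds whenever $m\ge(4Ands)^{2A}$. As $A\le C's^2$, the width assumption implies the latter for large $C$.

By Lemma 4.1 and (16), with probability at least $1-1/m$, each $f'_k$ has at least $me^{-\kappa}$ disjoint $\eta$-copies with sign $\beta'_k$. Copies of different formulas are allowed to overlap. Let $\bar p$ be the mixture, with weights $q_k$, of the uniform distributions on these sets of roots. Then $\|\bar p\|_\infty\le e^\kappa/m$.

Suppose $\|V-V(0)\|_2\le R$. At most $R^2/\eta^2$ rows have moved by more than $\eta$. By (16), for each $k$, the fraction of copies which are not intact is at most $\epsilon\gamma/8$. The root feature of such a copy differs from $\sigma(f'_k)$ by at most 1, since both lie in $[0,1]$. For an intact copy, Lemma 4.2 bounds the difference by $8L\eta=\epsilon\gamma/8$. So $\bar p$ has margin at least $(1-3\epsilon/4)\gamma$ throughout the ball.

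Finally, $\mathcal L(w(0))\le\ell(-1)\le2$. Theorem 3.3 therefore gives $\tilde\gamma(t)\ge(1-\epsilon)\gamma$ for all $t\ge t_1$, with $t_1$ the time stated there.

The test error bound uses two published results. First, on any $n$ points of $[-1,1]^d$, ReLU networks of depth $L+1$ whose rows have $\ell_1$ norm at most one have Rademacher complexity at most

$$\mathcal R:=2\sqrt{(L+2+\log d)/n},$$

regardless of width (Golowich et al., 2018, Theorem 2). Second, consider a class bounded by one, with worst-case Rademacher complexity at most $\mathcal R$. With probability at least $1-\delta$, every member whose training margins are all at least $\gamma/2$ has test error

$$O\Big(\frac{\mathcal R^2\ln^3n}{\gamma^2}+\frac{\ln\ln(8/\gamma)+\ln(1/\delta)}n\Big)$$

(Srebro et al., 2010, Theorem 5). Applying both to $h(\cdot;w(t))/N(t)$ completes the proof. ∎
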